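# Does the Welfare Cost of Selfish Advice Peak Only Once When a Task Needs Many Volunteers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared large language model (LLM) advisor that serves only its users ignores the benefits their actions bring to others. In the volunteer's dilemma, where one contributor suffices, the resulting social welfare gap is known to be single-peaked in adoption and increasing and convex in the contribution cost. We prove these properties for public goods that require any number $k$ of volunteers, at every population size and cost ratio. We also locate the peak. The number of users at the peak has an upper bound independent of the population, and it is asymptotic to $3k/2$ when the required team is large but small relative to society. One conclusion from the one-volunteer game reverses. When a large task needs a fixed share of the population, higher costs move the peak toward higher adoption.

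## 1 Introduction

When many people consult one LLM, its advice can determine whether a shared task gets done. A *selfish* advisor maximizes its users' payoffs, while a *selfless* advisor maximizes everyone's. The difference in total welfare is the *social welfare gap*. Anonymous (2026) introduced this comparison in the volunteer's dilemma. Their main result, Theorem 4.1, shows that the gap has a single peak in adoption when users are the only contributors.

Many tasks, however, require a team. A review may need three readers, and a meeting may need a quorum. In such threshold games (Palfrey & Rosenthal, 1984), contributions are complements when they are scarce and substitutes when they are plentiful. Neither advisor has a concave objective, and the closed forms behind the one-volunteer proof are unavailable. We therefore ask

*Does the gap still peak only once when provision needs $k$ volunteers, and where is the peak?*

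Our results are as follows.

(i) **One peak for every threshold.** Both parts of the earlier theorem hold for every $k$, with no added restriction on costs (Theorem 3.1). The proof shows that every stationary adoption level is a strict local maximum, without solving for either policy.

(ii) **Peak location.** The peak occurs by $3k/2$ users plus a correction depending only on $k$ and the cost ratio (Corollary 3.1). For large teams we determine its location and height asymptotically (Theorem 3.2(i)).

(iii) **A reversed cost effect.** For $k=1$, higher costs move an interior peak toward lower adoption (Anonymous, 2026, Corollary 4.1). For large teams of size proportional to the population, they move it toward higher adoption (Theorem 3.2(ii)).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Game and Learning Model

### 2.1 Stage Game and Population Composition

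We use the model of Anonymous (2026) with a general integer threshold $k\ge1$. Each of $N$ players volunteers at cost $c$ or defects. Everyone receives $G>c>0$ if at least $k$ players volunteer. Write $x=c/G\in(0,1)$.

The advisor has $a=N\rho$ users, where $k+1\le a<N$. They volunteer independently with a common probability $p$. They reach the threshold by themselves with probability

$$F(p)=\int_0^p f(t)\,dt,\qquad f(p)=\frac{a(a-1)\cdots(a-k+1)}{(k-1)!}\,p^{k-1}(1-p)^{a-k}.\tag{1}$$

As in the earlier work, we extend the welfare formulas to real $a$, here through (1).

### 2.2 No-Regret Learners

The other players volunteer independently with probability $\sigma_t=(1+e^{-z_t})^{-1}$ in period $t$. Their common score follows $z_{t+1}=z_t+\tilde\eta_t\,\delta r_t$, where $\delta r_t$ is a representative player's gain from volunteering against the realized opponents. The steps are positive and deterministic, with $\sum\tilde\eta_t=\infty$ and $\sum\tilde\eta_t^2<\infty$.

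### 2.3 Welfare Benchmarks and the Social Welfare Gap

A fixed policy $p$ is of *type 1* if $\sigma_t\to0$ almost surely. The limiting payoff per user and total welfare are then

$$w(p)=G\,[F(p)-xp],\qquad W(p)=NG\,[F(p)-x\rho p].$$

**Definition 1 (Social welfare gap).** Let $p^{\rm usr}$ and $p^{\rm soc}$ maximize $w$ and $W$ over type 1 policies. The gap is $\Delta=[W(p^{\rm soc})-W(p^{\rm usr})]/G$.

For $k=1$, this is the quantity in Theorem 4.1 of Anonymous (2026).

## 3 Welfare Results

### 3.1 Benchmark Policies

For $y\in(0,1)$, let $p(y)$ be the largest solution of $f(p)=y$ in $(0,1)$.

**Lemma 1 (Benchmarks).** *The benchmarks are unique and equal $p^{\rm usr}=p(x)$ and $p^{\rm soc}=p(x\rho)$. Hence*

$$\Delta=N\int_{p(x)}^{p(x\rho)}\bigl(f(p)-x\rho\bigr)\,dp>0.\tag{2}$$

Appendix B.1 gives the proof. Formula (2) defines $\Delta$ for real $a$.

### 3.2 Wider Adoption and the Social Welfare Gap

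**Theorem 3.1 (Every threshold).** *Let $k\ge1$ and $N>k+1$.*

*(i) For fixed $a\in[k+1,N)$, $\Delta$ is strictly increasing and strictly convex in $x\in(0,1)$.*

*(ii) For fixed $x\in(0,1)$, there is a unique $a^\star\in[k+1,N)$ such that $\Delta$ is strictly increasing in $a$ on $[k+1,a^\star]$ and strictly decreasing on $[a^\star,N)$.*

In particular, once an additional user has narrowed the gap, every further user narrows it. Appendices B.2–B.5 prove the theorem. The turn occurs after a number of users that stays bounded as society grows.

**Corollary 3.1 (Peak location).** *There is an absolute constant $K$ such that, with $\ell=\log(2k/x)$,*

$$a^\star\le \tfrac32k+K\bigl(\sqrt{k\ell}+\ell\bigr)\qquad\text{for every }N.$$

*For $k=1$, let $a_\infty>1$ solve $a-1=\log(a/x)$. Then $a^\star\le\max\{2,a_\infty\}$, and $a^\star$ converges to this bound as $N\to\infty$.*

Appendix B.6 gives the proof. Since $a_\infty\sim\log(1/x)$ as $x\to0$, a term of order $\ell$ is necessary. The next result shows that the coefficient $3/2$ is sharp.

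### 3.3 Large Teams

Write $\psi(\rho)=1-\rho+\rho\log\rho$, with $0\log0=0$. For $\beta\in[0,1)$, let $\alpha\in(1,1/\beta)$ solve

$$\frac{3-2\alpha}{2(\alpha-1)}=\frac{-\alpha\beta\log(\alpha\beta)}{\psi(\alpha\beta)},\tag{3}$$

where $1/0=\infty$. The solution is unique. It equals $3/2$ for $\beta=0$ and is smaller otherwise.

**Theorem 3.2 (Large teams).** *Let $k\to\infty$ with $k/N\to\beta$, and fix a compact interval $J\subset(0,1)$.*

*(i) Uniformly for $x\in J$,*

$$\frac{a^\star}{k}\to\alpha,\qquad \max_a\Delta\sim\frac{Nx\,\psi(\alpha\beta)}{\sqrt{k\log k}}\sqrt{\frac{\alpha-1}{\alpha^3}}.$$

*(ii) If $\beta>0$, then $a^\star$ is strictly increasing in $x\in J$ for all sufficiently large $k$.*

Appendix B.7 proves these claims.

## 4 Discussion and Conclusion

The welfare cost of selfish advice has one peak in adoption for every provision threshold. The size of the task governs where that peak lies and can reverse its response to costs.

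Like the theorem they extend, our results compare optimal policies within type 1. We do not analyze the advisor's own learning dynamics for $k\ge2$, or regimes in which the other players keep contributing. Both are natural next questions.

## A Related Work

### A.1 Volunteering and Shared Advice

The closest work is Anonymous (2026). The model, the gap, and the case $k=1$ of Theorem 3.1 are theirs. Their proof uses an explicit formula for the gap and a power series argument.

The underlying games are due to Diekmann (1985) and Palfrey & Rosenthal (1984). Bergstrom (2017) studies optimal symmetric rules in the volunteer's dilemma. Nöldeke & Peña (2020) prove for general thresholds that payoffs and provision in the best symmetric equilibrium decrease with group size. Their comparison concerns equilibria, whereas ours concerns the optima of two objectives.

### A.2 Beta Distributions

Karp (2015) and Askitis (2017) study the parameter dependence of the incomplete beta function at a fixed argument and at a fixed quantile level, respectively. Our benchmarks instead prescribe the level of the density.

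We use two classical tools and prove the forms we need. One is the entropy lower bound for binomial coefficients (Ash, 1965), in (10). The other is comparison with an exponential variable through hazard rates (Barlow & Proschan, 1975), in Lemma 5.

## B Welfare Proofs

Throughout, put

$$n=k-1,\quad m=a-k\ge1,\quad M=a-1,\quad b=\frac nM,\quad d=\frac mM=1-b,\quad \mu=\frac ma\le d.$$

The density $f$ increases up to its mode $b$ and then strictly decreases to zero. Its height $C=f(b)$ exceeds one.

### B.1 Proof of Lemma 1

*Proof.* For $y\in(0,1)$, the shape of $f$ shows that $F(p)-yp$ is maximized on $[0,1]$ at $0$ or at $p(y)$. Its value at $p(y)$ exceeds its value $1-y>0$ at $1$. Thus $p(y)$ is the unique maximizer, and $1-F(p(y))<y$.

It remains to check that $p(x)$ and $p(x\rho)$ are of type 1. A nonuser is pivotal only if fewer than $k$ users volunteer. At either policy, the conditional mean of $\delta r_t$ is therefore at most $G(1-F(p))-c<0$. The accumulated noise is an $L^2$-bounded martingale and converges. Since $\sum\tilde\eta_t=\infty$, we get $z_t\to-\infty$ almost surely. ∎

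### B.2 Level Coordinates and Proof of Theorem 3.1(i)

For $p\in(b,1)$ define

$$u=\log\frac{C}{f(p)},\qquad s=\frac{p-b}{d},\qquad \lambda=-\log(1-s),\qquad \omega=\frac{1-s}{s}.$$

We use $\tau=\log m$ and $u$ as independent coordinates, with $k$ fixed. Subscripts $\tau$ and $u$ denote the corresponding partial derivatives, and subscript $\lambda$ denotes a derivative at fixed $m$. Direct differentiation gives $\omega_\lambda=-\omega(1+\omega)$ and

$$\begin{aligned}
h&:=\lambda_u=\frac{p}{ms}=\frac{1+b\omega}{m},& g&:=p_u=(1-p)h,\\
B&:=-h_\lambda=\frac{b\omega(1+\omega)}m,& A&:=-\frac{g_u}{g}=h+B.
\end{aligned}$$

Consequently,

$$h=\frac1m+sB,\qquad -A_u=2B(1+\omega)h=2B\Bigl(B+\frac{1+\omega}m\Bigr).\tag{4}$$

The positive functions $h$ and $A$ are nonincreasing in $u$, and $g$ is strictly decreasing.

Let $u_0=\log(C/x)$ and $\zeta=\log(1/\rho)$. Substituting $f(p)=xe^{-S}$ in (2) yields

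$$\Delta=NxI,\qquad I=\int_0^\zeta(e^{-S}-\rho)\,g(\tau,u_0+S)\,dS.\tag{5}$$

*Proof of Theorem 3.1(i).* By (5),

$$\partial_x\Delta=N\int_0^\zeta(e^{-S}-\rho)\,g\,(1+A)\,dS>0.$$

Raising $x$ lowers $u_0$ and so strictly raises $g(1+A)$. ∎

### B.3 Estimates for the Beta Density

Adoption changes both the shape of $f$ and its height. We measure these effects by $R=g_\tau/g$ and $\gamma=\mathrm d\log C/\mathrm d\tau$. A dot denotes a total derivative in $\tau$.

**Lemma 2 (Shape).** *We have $1/3\le R_\lambda\le1$ and*

$$\Bigl(1-\frac{2b}3\Bigr)\lambda\le R+1-\frac{3b}2\le\lambda,\qquad R_\tau+dR\le-d+\frac b{24}.\tag{6}$$

*Proof.* Since $u=n\log(b/p)+m\log(d/(1-p))$, its derivative in $m$ at fixed $p$ is $\lambda$. Hence $p_\tau=-m\lambda g$. Differentiating in $u$ gives

$$R=m(\lambda A-h)=d(\lambda-1)+bU,\qquad U=\frac{\lambda-s}{s^2}=\sum_{i\ge0}\frac{s^i}{i+2}.$$

Moreover,

$$U_\lambda=(1-s)\frac{\mathrm dU}{\mathrm ds}=\sum_{i\ge0}\frac{2s^i}{(i+2)(i+3)}\in\Bigl[\frac13+\frac s6,\,1\Bigr].$$

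This proves the bounds on $R_\lambda$. The bounds on $R$ follow by integration from $\lambda=0$.

Put $V=1-\lambda\omega=\sum_{i\ge1}s^i/(i(i+1))$. From $\lambda=\log(d/(1-p))$ and $\dot b=-bd$ we obtain $\lambda_\tau=b-m\lambda h=-\lambda+bV$. Thus $R_\tau=R_\lambda(bV-\lambda)+bd(\lambda-1-U)$, which rearranges to

$$R_\tau+dR=-d-b(\lambda U_\lambda-VR_\lambda).$$

The power series in $s$ give $\lambda/3-V\ge-s/6$. Since $\lambda\ge s$ and $R_\lambda\le1$, it follows that $\lambda U_\lambda-VR_\lambda\ge(s^2-s)/6\ge-1/24$. ∎

**Lemma 3 (Height).** *We can write $\gamma=\mu-\varepsilon$ and $\dot\gamma=\gamma-\mu^2+\nu$, where*

$$\frac{3b}8\le\varepsilon\le\frac b2,\qquad \nu\ge bd,\qquad \nu\ge bd+\frac{b^2}2-\frac b4.\tag{7}$$

*If $n\ge1$, then*

$$C^2\ge\frac{a^2}{2M}\ge\frac94,\qquad -\frac13\log C\le\gamma\le\frac34\log C.\tag{8}$$

*Proof.* Differentiation gives $\gamma=m\bigl[\sum_{j=1}^k(m+j)^{-1}+\log d\bigr]$. For $1\le j\le n$, put $y_j=m+j\ge2$ and $\pi_j=m/(y_j-1)-m/y_j$. Then $\pi_j\le1/2$, $\sum\pi_j=b$, and

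$$\varepsilon=\sum_j\pi_j\,y_j(y_j-1)\Bigl[\log\frac{y_j}{y_j-1}-\frac1{y_j}\Bigr].$$

The factor multiplying $\pi_j$ equals $\frac12-\sum_{i\ge1}y_j^{-i}/((i+1)(i+2))$. It lies between $2\log2-1>3/8$ and $1/2$. A second differentiation and telescoping give

$$\nu=\sum_j\pi_j\frac m{y_j}=\frac{1-d^2}2-\frac12\sum_j\pi_j^2.$$

Now (7) follows from $m/y_j\ge d$ and $\sum\pi_j^2\le b/2$.

Let $n\ge1$. Then $1/M\le b$, so

$$\mu\ge\frac{1-b}{1+b}.\tag{9}$$

The ratio $Q(n,m)=C/\bigl(a\sqrt{M/(nm)}\bigr)$ has logarithmic $\tau$-derivative $b/2-\varepsilon\ge0$. By reflection of the beta density, $Q(n,m)\ge Q(n,1)=Q(1,n)\ge Q(1,1)=8^{-1/2}$. Hence

$$C^2\ge\frac{a^2M}{8nm}.\tag{10}$$

This gives the first part of (8), because $nm\le M^2/4$ and $M\ge2$.

For the upper bound on $\gamma$, put $v=1-\mu=k/a$. By (10) and $k^2\ge4n$, we have $C^2\ge1/(2dv^2)$. By (9), $b\ge v/(2-v)\ge(8v-1)/9$. Using $-\log d\ge b$ and $\gamma\le1-v-3b/8$, we obtain

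$$\log C-\frac43\gamma\ge-\log v+\frac{20v}9-\frac{13}9-\frac{\log2}2\ge\log\frac{20}9-\frac49-\frac{\log2}2>0.$$

For the lower bound, (10) and $m\ge1$ give $C^2\ge1/(8b\mu^2)$. Using $b\le1-\mu$ and $\gamma\ge\mu-b/2$, we obtain

$$\log C+3\gamma\ge-\log\mu+5\mu-\frac32-\frac{\log8}2\ge\log5-\frac12-\frac{\log 8}2>0.\qquad∎$$

**Lemma 4 (Bounds beyond the selfish policy).** *For $u\ge u_0$,*

$$-\frac16\le\gamma B\le\frac38,\qquad B\le\min\Bigl\{\frac54,\,1+h\Bigr\},\qquad h\le\frac74.$$

*If $n\ge1$, then also $\mu h\le1-\dfrac{3M}{4a}\le\dfrac12$.*

*Proof.* For $n=0$, we have $B=0$ and $h=1/m$. Let $n\ge1$. The inequality $\log(p/b)\ge2(p-b)/(p+b)$ gives

$$u=M\int_b^p\frac{t-b}{t(1-t)}\,dt\le\frac{M}{1-p}\Bigl(p-b-b\log\frac pb\Bigr)\le\frac{M(p-b)^2}{(1-p)(p+b)}=\frac1{B+\omega h}.$$

Also $\omega h=Bp/b\ge B$ and $u>\log C>2/5$. Therefore

$$2B\le B+\omega h<\frac1{\log C}<\frac52.$$

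This gives $B<5/4$ and, with (8), the bounds on $\gamma B$. If $M\ge4$, then $C^2\ge25/8>e$, so $B<1$. If $M<4$, then $h\ge1/m>1/3$. In both cases $B\le1+h$.

If $h>7/4$, then $\omega\ge b\omega/m>3/4$. This would give $B>21/16$, a contradiction.

Finally, $b\omega(1+b+2b\omega)=Mbd\,(B+\omega h)<5M/8$. Since $1+b+M/2\ge1+1/M+M/2\ge5/2$, this forces $b\omega<M/4$. Thus $\mu h=(1+b\omega)/a\le1-3M/(4a)$, and $M/a\ge2/3$. ∎

### B.4 Derivatives of the Gap

Let $\mathbb E$ refer to the probability density $(e^{-S}-\rho)g/I$ on $[0,\zeta]$. Functions are evaluated at $u=u_0+S$, and subscript $0$ means $S=0$. Put

$$X=R-\gamma A,\qquad Y=\frac{\rho}{e^{-S}-\rho},\qquad \eta=\mathbb EY=\frac\rho I\int_0^\zeta g\,dS,\qquad r=\frac{h_0}{1+h_0}.$$

Note that $Y$ increases in $S$ and that $r^2\le h_0/4$. We repeatedly use the fact that a nondecreasing and a nonincreasing function of $S$ have nonpositive covariance.

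**Lemma 5 (Moments).** *We have $0\le\mathbb ER-R_0\le r$, $\operatorname{Var}R\le r^2$, and $h_0\le\mathbb EA\le h_0+B_0$.*

*Proof.* The density of $\lambda$ is proportional to $(1-\rho e^S)_+e^{-S-\lambda}$, and $S_\lambda=1/h\ge1/h_0$. Its product with $e^{\lambda/r}$ is therefore nonincreasing, so its hazard rate is at least $1/r$. Inverting the cumulative hazard expresses $\lambda-\lambda_0$ as an increasing $r$-Lipschitz function, vanishing at zero, of a standard exponential variable. Since $0<R_\lambda\le1$, the same holds for $R-R_0$. This proves the first two claims.

Clearly $\mathbb EA\le A_0=h_0+B_0$. Our density has a nonincreasing likelihood ratio relative to $e^{-S}g/Z$ on $[0,\infty)$, where

$$Z=\int_0^\infty e^{-S}g\,dS=(1-p_0)\int_{\lambda_0}^\infty e^{-S-(\lambda-\lambda_0)}\,d\lambda\le(1-p_0)r.$$

Since $A$ is nonincreasing and $Ag=-g_u$,

$$\mathbb EA\ge\frac1Z\int_0^\infty e^{-S}Ag\,dS=\frac{g_0}Z-1\ge\frac{h_0}r-1=h_0.\qquad∎$$

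**Lemma 6 (Stationary points).** *Let $\Lambda=\log\Delta$. Then $\dot\Lambda=\mathbb EX-\mu\eta$. If $\dot\Lambda=0$, then for every real $\kappa$, with $\chi=\dot\gamma+\kappa\gamma$,*

$$\begin{aligned}\ddot\Lambda\le{}&\mathbb E[R_\tau+\kappa R]-\chi\,\mathbb EA+\mathbb E[2\gamma R_u-\gamma^2A_u]+\operatorname{Var}X\\&-2\mu\operatorname{Cov}(Y,X)-\mu\eta\Bigl(1+\kappa-\frac\mu2\Bigr)-\frac{\mu^2\eta^2}2.\end{aligned}\tag{11}$$

*Proof.* We have $\dot u_0=\gamma$, $\dot\zeta=-\mu$, and $\dot\rho=\ddot\rho=\mu\rho$. At fixed $S$, $\dot g=Xg$. Since $A_\tau=-R_u$,

$$\dot X=R_\tau+2\gamma R_u-\gamma^2A_u-\dot\gamma A.$$

Write $g_\zeta$ for the value of $g$ at $S=\zeta$. Differentiating (5) twice gives the stated $\dot\Lambda$ and

$$\ddot\Lambda=\mathbb E\dot X+\operatorname{Var}X-2\mu\operatorname{Cov}(Y,X)-\mu\eta-\mu^2\eta^2+\mu^2\rho g_\zeta/I.$$

Let $\Gamma(S)=\int_0^Sg$, so that $I=\int_0^\zeta e^{-S}\Gamma\,dS$. Since $g$ decreases,

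$$2g_\zeta I\le\int_0^\zeta e^{-S}(\Gamma^2)'\,dS=\rho\Gamma(\zeta)^2+\int_0^\zeta e^{-S}\Gamma^2\,dS\le\Gamma(\zeta)\bigl(\rho\Gamma(\zeta)+I\bigr).$$

Hence $\rho g_\zeta/I\le\eta(1+\eta)/2$. Substitute this bound and add $\kappa\dot\Lambda=0$. ∎

### B.5 Proof of Theorem 3.1(ii)

*Proof.* We show that $\dot\Lambda=0$ implies $\ddot\Lambda<0$. Then $\dot\Lambda$ has at most one zero, and is positive before it and negative after it. Since $\Delta>0$ and $\Delta\to0$ as $a\to N$, the theorem follows. Fix a stationary point.

**Case 1: $\gamma<0$.** Here $d/2\le\mu<\varepsilon\le b/2$. Thus $b>1/2$, $n\ge2$, and $a\ge4$. Take $\kappa=d-b$, so that $1+\kappa-\mu/2=2d-\mu/2>0$. By (7),

$$\chi=d^2(1-a^{-2})-2d\varepsilon+\nu\ge\frac{15}{16}(1-b)^2+\frac{b^2}2-\frac b4>\frac3{20},$$

since this quadratic has minimum $7/46$. We also have $d^2+b^2/2\ge1/3$ and $b(1-2b/3)\ge1/3$. Hence (6) gives

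$$R_\tau+\kappa R\le-d^2-\frac{b^2}2+\frac b{24}-b\Bigl(1-\frac{2b}3\Bigr)\lambda\le-\frac7{24}-\frac\lambda3.$$

Put $\hat A=A-1/m=(1+s)B\ge0$. Monotonicity gives $\operatorname{Var}X\le\operatorname{Var}R+\gamma^2\operatorname{Var}\hat A$. Since $\operatorname{Cov}(Y,R)\ge0$ and $\mathbb E[Y\hat A]\ge0$,

$$-2\mu\operatorname{Cov}(Y,X)-\frac{\mu^2\eta^2}2\le2\mu\eta|\gamma|\,\mathbb E\hat A-\frac{\mu^2\eta^2}2\le2\gamma^2(\mathbb E\hat A)^2.$$

These three terms of (11) therefore total at most $r^2+2\gamma^2\mathbb E[\hat A^2]$.

By (4), $-A_u\le2B^2+2Bh/b$. Since $|\gamma|B\le1/6$, $b>1/2$, and $R_u\ge h/3$, we have $2\gamma R_u+2\gamma^2Bh/b\le0$. Consequently,

$$2\gamma R_u-\gamma^2A_u+2\gamma^2\hat A^2\le2\gamma^2B^2\bigl(1+(1+s)^2\bigr)\le\frac{2+3s}{18}\le\frac19+\frac\lambda6.$$

Combining these estimates with Lemmas 4 and 5,

$$\ddot\Lambda\le-\frac7{24}+\frac19+\frac{h_0}4-\frac{3h_0}{20}\le-\frac{13}{72}+\frac7{40}<0.$$

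**Case 2: $\gamma\ge0$.** Take $\kappa=d$, so that $\chi=(1+d)\gamma-\mu^2+\nu$. From $\mu\le d$ and $\nu\ge bd\ge2d\varepsilon$ we get

$$\chi\ge\gamma+d\varepsilon,\qquad 2\gamma-\chi\le b\gamma+\mu^2-bd.\tag{12}$$

*Integration by parts.* The density of $S$ vanishes at $\zeta$ and has logarithmic derivative $-(1+Y+A)$. For $\phi=2\gamma R-\gamma^2A$, this gives

$$\mathbb E\phi_u=\operatorname{Cov}(Y+A,\phi)+(1+\eta+\mathbb EA)(\mathbb E\phi-\phi_0).$$

Expansion shows that $\operatorname{Cov}(A,\phi)+\operatorname{Var}X=\operatorname{Var}R$. Also $\phi-2\mu X=-2\varepsilon R+\gamma(2\mu-\gamma)A$ is nonincreasing, so its covariance with $Y$ is nonpositive.

Write $\mathbb EA=h_0+\theta$, with $0\le\theta\le B_0$. Lemma 5 gives $\mathbb E\phi-\phi_0\le2\gamma r+\gamma^2(B_0-\theta)$. Substituting in (11) and using (6), we obtain

$$\begin{aligned}\ddot\Lambda\le{}&-d+\Phi+\theta\bigl[2\gamma r-\chi+\gamma^2(B_0-\theta-1-h_0)\bigr]\\&+\eta\bigl[2\gamma r+\gamma^2B_0-\mu(1+d-\mu/2)\bigr],\end{aligned}\tag{13}$$

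where

$$\Phi=\frac b{24}+r^2+(2\gamma-\chi)h_0+\gamma^2B_0(1+h_0).$$

*Both brackets in (13) are nonpositive.* We first show that

$$2\gamma r\le\gamma+d\varepsilon.\tag{14}$$

This is immediate if $h_0\le1$. Otherwise $n\ge1$ and $\mu<\mu h_0\le1/2$, so (9) gives $b>1/3$. Also $3b/8\le\varepsilon\le\mu\le d$ gives $b\le8/11$. Now $\gamma\le\mu-1/8$ and $2r-1\le1-1/h_0\le1-2\mu$. Therefore

$$\gamma(2r-1)\le\Bigl(\mu-\frac18\Bigr)(1-2\mu)\le\frac9{128}<\frac9{121}\le\frac{3bd}8\le d\varepsilon,$$

which proves (14).

The first bracket is nonpositive by (12), (14), and $B_0\le1+h_0$. For the second, (14) gives $2\gamma r\le\mu$, while

$$\gamma^2B_0\le\frac{3\gamma}8\le\frac{3\mu}8\Bigl(1-\frac{3b}{8d}\Bigr)=\mu\Bigl(\frac{33}{64}-\frac9{64d}\Bigr)\le\frac{\mu d}2.$$

The last step uses $d/2+9/(64d)\ge3/(4\sqrt2)>33/64$. Since $\mu\le d$, the second bracket is nonpositive.

*Finally, $\Phi<d$.* If $n=0$, then $\Phi=1/a^2+\mu^2/m=1/a<1=d$. Let $n\ge1$ and $\bar\gamma=\mu-3b/8\ge\gamma$. By (12), Lemma 4, and $r^2\le h_0/4$,

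$$\Phi\le\frac b{24}+\frac{3\bar\gamma}8+h_0\Bigl[\frac{(d-b)^2}4+\mu^2+\Bigl(b+\frac38\Bigr)\bar\gamma\Bigr].$$

Put $t=M/a\in[2/3,1]$ and $\xi=b/d$. Then $\mu=td$ and $h_0\le(1-3t/4)/(td)$, so

$$\frac\Phi d\le\frac{3t}8-\frac{19\xi}{192}+\Bigl(1-\frac{3t}4\Bigr)\Bigl[t+\frac38+\frac{11\xi}8+\frac{16-41\xi-17\xi^2}{64t}\Bigr].$$

Since $19/192\ge\frac3{16}(1-3t/4)$, we may drop the second term and replace $11\xi/8$ by $19\xi/16$. Maximizing the resulting quadratic in $\xi$ bounds the new bracket by

$$t+\frac38+\frac1{4t}+\frac{(76t-41)^2}{4352\,t}.$$

This function is convex. It is below $1.45$ at $t=2/3$ and below $1.91$ at $t=1$, so it is below $0.52+1.4t$ throughout. Hence

$$\frac\Phi d\le0.52+1.385\,t-1.05\,t^2\le0.52+\frac{1.385^2}{4.2}<0.98.$$

Thus (13) gives $\ddot\Lambda<0$. ∎

### B.6 Proof of Corollary 3.1

*Proof.* Since $u_\lambda=ms/p\ge m\lambda/(1+\lambda)$, integration gives $u\ge m\lambda^2/(2+2\lambda)$. Therefore

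$$\lambda\le 2u/m+\sqrt{2u/m}.\tag{15}$$

Also $C\le a$, because $C/a=b^n\le1$ at $m=1$ and $\log(C/a)$ has $\tau$-derivative $-\varepsilon\le0$.

We may assume that $a=a^\star>\max\{k+1,3k/2\}$. Then $\dot\Lambda=0$, $m>a/3$, and $\mu>k/(2a)\ge b/2$, so $\gamma>0$. By Lemmas 2 and 4–6 and equation (4),

$$0<\mu\eta=\mathbb EX\le R_0+h_0\le-1+\frac{3k}{2a}+\frac94\lambda_0+\frac1m.$$

Put $L=\log(a/x)\ge u_0$. Multiplying by $a$ and using (15) gives $a-3k/2=O(L+\sqrt{aL})$, with an absolute constant. Absorbing $\sqrt{aL}$ and $\log a$ into a fraction of $a$ shows that $a=O(k+\ell)$. Then $L=O(\ell)$, and substituting back proves the first claim.

For $k=1$, we have $X=\lambda-1-1/a$, $r=1/a$, and $\lambda_0=\log(a/x)/(a-1)$. Lemmas 5 and 6 give $\dot\Lambda<\lambda_0-1$, which proves the upper bound. As $N\to\infty$ at fixed $a$, dominated convergence gives $\eta\to0$ and $\mathbb E\lambda\to\lambda_0+1/a$. Thus $\dot\Lambda\to\lambda_0-1$, which is positive for $a<a_\infty$. Theorem 3.1 now gives the limit. ∎

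### B.7 Proof of Theorem 3.2

*Proof.* The left side of (3) strictly decreases from $+\infty$ and vanishes at $3/2$. The function $\rho\zeta/\psi(\rho)=\zeta/(e^\zeta-1-\zeta)$ increases from $0$ to $\infty$ on $0<\rho<1$. This proves the stated properties of $\alpha$.

**Part (i).** Consider any sequence with $a/k\to\alpha'\in(1,1/\beta)$ and $x\in J$. Then $b\to1/\alpha'$ and $\mu\to1-1/\alpha'$. Stirling's formula gives $u_0=\frac12\log k+O(1)$.

Uniformly for bounded $S$, (15) gives $p-b\to0$. The integral for $u$ in Lemma 4 then gives $u\sim M(p-b)^2/(2bd)$. It follows that

$$g\sim\sqrt{\frac{bd}{2Mu_0}},\qquad B\sim\frac1{2u_0},\qquad h=O(k^{-1/2}).\tag{16}$$

Since $g\le g_0$, dominated convergence in (5) yields $I\sim g_0\psi(\rho)$ and $\eta=\rho\zeta/\psi(\rho)+o(1)$. When $\beta=0$, the latter follows from $\eta\le\rho\zeta g_0/I\to0$. Lemmas 2 and 5 give $\mathbb EX\to-1+3/(2\alpha')$. Therefore

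$$\frac{\dot\Lambda}\mu\to\frac{3-2\alpha'}{2(\alpha'-1)}+\frac{\alpha'\beta\log(\alpha'\beta)}{\psi(\alpha'\beta)}.$$

This limit is positive for $\alpha'<\alpha$ and negative for $\alpha'>\alpha$. Theorem 3.1 forces $a^\star/k\to\alpha$. Evaluating $\Delta\sim Nxg_0\psi(\rho)$ at $a^\star$ gives the height. The convergence is uniform because the sequence of costs in $J$ was arbitrary.

**Part (ii).** Evaluate at $a=a^\star$, where $\zeta$ stays bounded because $\beta>0$. The series for $\varepsilon$ in Lemma 3 gives $\varepsilon-b/2\to0$. Hence $\gamma\to1-3/(2\alpha)<0$.

By (4), (16), and $R_u\le h$, uniformly on $[0,\zeta]$,

$$A_u=-\frac{1+o(1)}{2u_0^2},\qquad X_u=R_u-\gamma A_u=\frac{\gamma+o(1)}{2u_0^2}.$$

In particular, $\operatorname{Cov}(A,X)=O(u_0^{-4})$. Also $\operatorname{Cov}(A,Y)\le0$. Differentiating $\dot\Lambda=\mathbb EX-\mu\mathbb EY$ at fixed $a$ gives

$$-x\,\partial_x\dot\Lambda=\mathbb EX_u-\operatorname{Cov}(A,X)+\mu\operatorname{Cov}(A,Y)\le\frac{\gamma+o(1)}{2u_0^2}<0$$

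for all large $k$, uniformly on $J$. The peak is interior by part (i), and $\ddot\Lambda<0$ there by Appendix B.5. The implicit function theorem gives $\mathrm da^\star/\mathrm dx>0$. ∎
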